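\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,enumerate,amsmath,amssymb,amsthm}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Qat}{\mathcal{Q}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\Iso}[1]{\mathcal{R}\langle #1\rangle}
\newcommand{\SC}{\mathcal{C}_S}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Omniscience with Helpers in Finite Linear Sources: A Constant Fraction of the Secret Capacity at a Block Length Independent of the Number of Helpers}
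\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In communication for omniscience (CO) with helpers, $k$ active users recover a multiple source with the aid of other users who need not recover it. Each broadcast symbol that is saved becomes a symbol of a secret key. For a finite linear source without helpers, at most $k-1$ observations suffice to attain the secret capacity. With helpers, rounding the optimal rates calls for a block length that grows with the number of helpers.

We remove this dependence at the price of an absolute, but very small, constant factor in the key rate. For every finite linear source with secret capacity $C>0$ over a field with more than $k$ elements, $O((1+1/C)\log k)$ observations yield a perfect key of rate $\Omega(C)$, and no helper combines two different observations. Over any other field $\F_q$, the same holds with each observation replaced by a group of $\lceil\log_q(k+1)\rceil$ observations.

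The proof extends Tutte's linking theorem, up to a constant factor, from two sets to any number of sets in an integer polymatroid. A version for chains of partitions is then applied repeatedly to the principal sequence of partitions (PSP). The results are existence theorems, and the case of a single observation remains open.
\end{abstract}

\section{Introduction}

Consider a finite set $V$ of users, each observing one component of a discrete memoryless multiple source. The users in a subset $A$ of size $k\geq2$ are \emph{active}: they want to learn the whole source from public broadcasts. The others are \emph{helpers}. Csisz\'ar and Narayan \cite{CN2004} formulated this \emph{communication for omniscience} (CO) problem and showed that the secret capacity $\SC(A)$ is the entropy of the source minus the minimum sum-rate.

The case $A=V$ is well understood. The minimum sum-rate is given by the first critical value in the principal sequence of partitions (PSP) \cite{Chan2008,Ding2018}, and Ding, Sadeghi and Rakotoarivelo \cite{Ding2019} gave a parametric algorithm for the whole PSP. For a finite linear source, the same structure settles the non-asymptotic problem. One observation gives a perfect key of $\lfloor\SC(V)\rfloor$ symbols, and a block of at most $k-1$ observations attains the capacity \cite{Chan2011,Court2014,Ding2018}. In coded cooperative data exchange, this block length is the number of chunks into which each packet is split.

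The discussion of secret capacity in \cite[Section~IV]{Ding2019} begins with helpers and then specializes to $A=V$. With helpers, the rate region is an intersection of $k$ polyhedra of submodular type, and the Dilworth truncation no longer supplies integral optimal rates. The partition formula for the capacity becomes an upper bound, which can be strict \cite{Chan2008}. Pathegama and Bhattacharya \cite{PB2026} showed that it is tight for every source exactly when $k\in\{2,|V|-2,|V|-1,|V|\}$.

This leaves the question of delay. Chan showed that linear schemes attain the capacity at some finite block length \cite{Chan2011}, and gave bounds on it that are polynomial when the number of helpers is fixed \cite{ChanDelay}; see \cite{OneShot2019} for the one-shot setting. Rounding up the optimal rates wastes up to $|V|$ symbols, and so guarantees half of the capacity only at a block length of order $|V|/\SC(A)$. Serving one pair of active users at a time avoids this dependence, but guarantees only the fraction $1/(k-1)$. Approximating the sum-rate does not resolve the matter, because the capacity may be an arbitrarily small part of the source entropy. For graphs and hypergraphs, constant-factor results come from Steiner tree packing \cite{NN2010} and rooted orientations \cite{KL2008}. We know of no counterpart for general linear sources.

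\subsection{Contributions}

For finite linear sources over a field with more than $k$ elements, we prove that a constant fraction of a positive capacity $\SC(A)$ is attained with $O((1+1/\SC(A))\log k)$ observations (Theorem~\ref{theo:main} and Corollary~\ref{coro:main}). Any scheme needs $\max\{1,1/\SC(A)\}$ observations to produce one key symbol, so this block length is within a factor $O(\log k)$ of the best possible for every such source. Moreover, the helpers encode each observation separately. Thus, coding across observations at the helpers improves the key rate by at most a constant factor.

The combinatorial core is a linking theorem. Tutte \cite{Tutte1965} proved that the connectivity between two sets in a matroid is retained by a minor on their union. We prove that, for any number of sets in an integer polymatroid, some minor retains at least $1/1011$ of the least total correlation of a partition separating them (Theorem~\ref{theo:tutte}). We also show that two minors suffice to serve, up to a constant factor, all partitions in a chain (Theorem~\ref{theo:chain}). The main step converts minimum cuts into disjoint regions by the linearity test of Blum, Luby and Rubinfeld \cite{BLR1993}. It uses threshold rounding of the Lov\'asz extension, as in the work on submodular multiway partition \cite{CE2011,EVW2013}.

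The constants are not optimized and are far from practical. We make no claim about the time needed to find the scheme.

\subsection{Organization}

Section~\ref{sec:model} gives the model, the main result and the known results that we use. Section~\ref{sec:link} proves the linking theorem for chains. Section~\ref{sec:scheme} applies it to the PSP and proves the main result. Section~\ref{sec:related} treats matroid linking and the loss due to memoryless helpers.

\section{System Model}\label{sec:model}

Let $E=V\setminus A$ be the set of helpers. In a \emph{finite linear source} over $\F_q$, user $i$ observes $\mathsf{Z}_i=\mathsf{W}M_i$, where $\mathsf{W}$ is a uniformly distributed row vector and $M_i$ is a fixed matrix. Entropy is measured in $q$-ary symbols, so the entropy $H(X)$ of $(\mathsf{Z}_i\colon i\in X)$ is a matrix rank.

In an \emph{$n$-scheme}, each user broadcasts linear functions of its $n$ i.i.d.\ observations, after which every active user can compute $\mathsf{Z}_V^n$ without error. The helpers are \emph{memoryless} if each symbol sent by a helper depends on only one of its $n$ observations.

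Suppose an $n$-scheme sends at most $nH(V)-L$ symbols. Then $L$ further linear functions of $\mathsf{Z}_V^n$ can be chosen to be linearly independent modulo the broadcasts. They form a \emph{perfect key} of length $L$ and rate $L/n$: it is uniform, known to every active user and exactly independent of the broadcasts.

\subsection{Key Length and Block Length}

Let $\Pi(X)$ be the set of partitions of $X$, and write $f[\Pat]=\sum_{C\in\Pat}f(C)$ for a set function $f$. Define
\begin{equation}\label{eq:IA}
 I_A=\min_{\Pat}\frac{H[\Pat]-H(V)}{|\Pat|-1},
\end{equation}
where $\Pat\in\Pi(V)$ has at least two blocks and each block meets $A$. By \cite{CN2004}, every perfect key satisfies
\begin{equation}\label{eq:converse}
 L/n\leq\SC(A)\leq I_A.
\end{equation}
We assume $I_A>0$ throughout, since otherwise there is no key.

\begin{theorem}\label{theo:main}
Consider a finite linear source over $\F_q$ with $k\geq 2$ active users, any number of helpers and $q>k$. If
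\[
 L=\big\lfloor 2^{-38}\,nI_A-2\lceil I_A\rceil\ln(k-1)\big\rfloor
\]
is positive, there is an $n$-scheme with memoryless helpers that sends $nH(V)-L$ symbols. It yields a perfect key of length $L$.
\end{theorem}

\begin{corollary}\label{coro:main}
Consider a finite linear source over any field $\F_q$. Let $s=\lceil\log_q(k+1)\rceil$ and
\[
 n\geq 2^{39}\big(2\lceil I_A\rceil\ln(k-1)+1\big)/I_A .
\]
There is an $sn$-scheme with a perfect key of rate at least $2^{-39}I_A\geq2^{-39}\SC(A)$, in which each helper symbol depends on at most $s$ observations.
\end{corollary}
\begin{IEEEproof}
Identify $\F_q^s$ with $\F_{q^s}$. A group of $s$ observations is one observation of the source over $\F_{q^s}$ with the same matrices, and hence the same rank function. Theorem~\ref{theo:main} gives at least $2^{-39}nI_A$ key symbols over $\F_{q^s}$.
\end{IEEEproof}

The threshold for $n$ is $O((1+1/I_A)\log k)$. Since the numerator in \eqref{eq:IA} is a positive integer, $I_A\geq1/(k-1)$. So the threshold is $O(k\log k)$ for every source, and $O(\log k)$ when $I_A\geq1$.

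\subsection{Existing Results}

\subsubsection{Preliminaries}

A \emph{polymatroid} means an integer-valued, nondecreasing, submodular function that vanishes on $\emptyset$. Section~\ref{sec:link} uses only that $H$ is a polymatroid. The notations $H(X|Y)$ and $I(X;X'|Y)$ have their usual meaning. For a vector $\yv$, we write $y(X)=\sum_{i\in X}y_i$. The vector $\chi_i$ is the $i$th unit vector, and $[m]=\{1,\dotsc,m\}$.

We write $\Pat\preceq\Pat'$ if $\Pat$ refines $\Pat'$. For a polymatroid $F$ on $A$, the \emph{total correlation} of $\Pat\in\Pi(A)$ is
\[
 J_F(\Pat)=F[\Pat]-F(A).
\]
It is nonnegative and does not decrease under refinement.

The \emph{connectivity function} $\kappa(X)=I(X;V\setminus X)$ is nonnegative, symmetric and submodular. Consequently,
\begin{equation}\label{eq:symdiff}
 \kappa(X\triangle Y)\leq\kappa(X\setminus Y)+\kappa(Y\setminus X)\leq\kappa(X)+\kappa(Y).
\end{equation}
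The function $\kappa_A(C)=\min\{\kappa(X)\colon X\cap A=C\}$ on subsets of $A$ is also nonnegative, symmetric and submodular.

The minimizers of a submodular function are closed under union and intersection. We use five further facts; see \cite{Fujishige2005} for background on the first three.
\begin{enumerate}[(F1)]
\item \cite{Edmonds1970} Let $f_1,f_2$ be polymatroids on $U$. The largest $y(U)$ over $\yv\in\Z_+^U$ with $y(X)\leq\min\{f_1(X),f_2(X)\}$ for all $X$ equals $\min_X\{f_1(X)+f_2(U\setminus X)\}$.
\item \cite{Frank1982} Let $p\leq f$ be integer-valued, with $p$ supermodular, $f$ submodular and $p(\emptyset)=f(\emptyset)=0$. Some integer vector $\yv$ satisfies $p(X)\leq y(X)\leq f(X)$ for all $X$.
\item \cite{Lovasz1983} Let $f$ be submodular, $X$ a random set and $\psi_v=\Pr(v\in X)$. Then $\int_0^1f(\{v\colon\psi_v>\theta\})\,d\theta\leq\Ex f(X)$.
\item \cite{BLR1993,Bellare1996} Let $\phi\colon2^G\to\{0,1\}$, and let $\beta$ be the probability that $\phi(\rho)\oplus\phi(\rho')\neq\phi(\rho\triangle\rho')$ for independent uniform $\rho,\rho'\subseteq G$. For some $T\subseteq G$, $\phi$ differs from the parity $\rho\mapsto|\rho\cap T|\bmod2$ on at most a fraction $\beta$ of the inputs.
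\item \cite{Rado1942} Let $U_0$ and $U_i$, $i\in N$, be subspaces, and choose $y_i$ vectors from each $U_i$. The largest dimension that they can span together with $U_0$ is $\min_{S\subseteq N}\{\dim(U_0+\sum_{i\in S}U_i)+y(N\setminus S)\}$.
\end{enumerate}

\subsubsection{Dilworth Truncation and PSP}

For a polymatroid $F$ on $A$ and $\lambda\geq0$, define the \emph{deficiency}
\begin{equation}\label{eq:def}
 \Delta_F(\lambda)=\max_{\Pat\in\Pi(A)}\{\lambda(|\Pat|-1)-J_F(\Pat)\}.
\end{equation}
This is $F(A)-\lambda$ minus the value at $A$ of the Dilworth truncation of $F-\lambda$. The finest maximizers $\Qat_\lambda$ form a chain, which is the PSP of $F$ \cite{Narayanan1991,Ding2019}. The function $\Delta_F$ is convex and piecewise linear, with slope $|\Qat_\lambda|-1$ between critical values. It vanishes exactly for $\lambda\leq I(F)$, where
\[
 I(F)=\min_{|\Pat|>1}\frac{J_F(\Pat)}{|\Pat|-1}.
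\]
For an integer $0\leq L\leq I(F)$, an integer base of the Dilworth truncation of $F-L$ gives $\yv\in\Z_+^A$ with \cite{Fujishige2005,Ding2018}
\begin{equation}\label{eq:SW}
\begin{aligned}
 y(A)&=F(A)-L,\\
 y(A\setminus C)&\geq F(A)-F(C),\qquad\emptyset\neq C\subseteq A.
\end{aligned}
\end{equation}

\section{Linking Approach}\label{sec:link}

We let the helpers transmit first. This leaves a source without helpers, to which \eqref{eq:SW} applies. The task is to choose integral helper rates that leave the active users well correlated.

\subsection{Observations}

A \emph{helper vector} is a vector $\rv\in\Z_+^E$. Let $\rv|_X$ be $\rv$ with its entries outside $X$ set to zero. We call $\rv$ \emph{free of} $Y\subseteq V$ if $r(S)\leq H(S|Y)$ for all $S\subseteq E$, and \emph{valid} if it is free of $\emptyset$. Decreasing $\rv$ or $Y$ preserves freeness. Define
\begin{equation}\label{eq:minor}
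 H_{\rv}(C)=\min_{S\subseteq E}\{H(C\cup S)-r(S)\},\qquad C\subseteq A.
\end{equation}
Thus $\rv$ is valid if and only if $H_{\rv}(\emptyset)\geq0$. For valid $\rv$, we call $H_{\rv}$ a \emph{minor} of $H$ and write $J_{\rv}$ for $J_{H_{\rv}}$. The minor describes the entropy left after each helper $i$ has sent $r_i$ generic combinations of one observation.

\begin{lemma}[properties of minors]\label{lemma:basic}
Let $\rv$ be a helper vector.
\begin{enumerate}[(a)]
\item If $\rv$ is valid, $H_{\rv}$ is a polymatroid. If $\rv'\leq\rv$, then $H_{\rv'}\geq H_{\rv}$.
\item If $\rv|_{V\setminus Y}$ is free of $Y$, then $H_{\rv}(C)=H_{\rv|_Y}(C)$ for all $C\subseteq A\cap Y$.
\item Suppose $\rv$ vanishes outside $X$ and is free of $Y$. For any $Y'$, some helper vector $\rv'\leq\rv$ is free of $Y\cup Y'$ and has $r'(E)\geq r(E)-I(X;Y'|Y)$.
\item If $\rv$ is valid, some valid $\rv'$ has $H_{\rv'}=H_{\rv}$ and is \emph{complete}, meaning that $H_{\rv'}(A)+r'(E)=H(V)$.
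\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:basic}. We refer to the operation in (c) as \emph{trimming}, and to $r(E)-r'(E)$ as its \emph{loss}.

\begin{example}\label{ex:two}
Let $A=V$. If all users observe the same uniform symbol, then $I_A=1$. If they observe $k$ symbols that are uniform subject to having sum zero, then $I_A=1/(k-1)$. In both sources, $\kappa(X)=1$ for all $\emptyset\neq X\subsetneq V$. So it is not enough to find a minor that preserves cuts.
\end{example}

A large total correlation is also of little use if it is concentrated on a few blocks. We therefore fix $\delta=\lceil I_A\rceil$ and measure the value of a minor for $\Rat\in\Pi(A)$ by
\[
 \Lambda_{\rv}(\Rat)=\min_{\Pat\succeq\Rat}\{J_{\rv}(\Pat)+2\delta(|\Rat|-|\Pat|)\}\geq0.
\]

\begin{theorem}[linking along a chain]\label{theo:chain}
For every chain of partitions of $A$, there are valid helper vectors $\rv$ and $\rv'$ such that each $\Rat$ in the chain satisfies
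\[
 \max\{\Lambda_{\rv}(\Rat),\Lambda_{\rv'}(\Rat)\}\geq2^{-35}I_A(|\Rat|-1).
\]
\end{theorem}

The proof occupies the rest of this section. For each partition, fix a numbering $\Rat=\{R_0,R_1,\dotsc,R_m\}$. For $S\subseteq[m]$, let $R_S=\bigcup_{j\in S}R_j$; unions of other indexed sets are written in the same way. Let $\Iso{S}$ be the partition consisting of $R_j$, $j\in S$, and $A\setminus R_S$. Put
\[
 \Sigma_{\rv}(\Rat)=\min_{S\subseteq[m]}\{J_{\rv}(\Iso{S})+\delta(m-|S|)\}.
\]

\begin{lemma}\label{lemma:measure}
If $\Rat'\preceq\Rat$, then $\Lambda_{\rv}(\Rat')\geq\Lambda_{\rv}(\Rat)\geq\Sigma_{\rv}(\Rat)$.
\end{lemma}
\begin{IEEEproof}
Suppose $\Pat$ arises from $\Rat'$ by $d$ merges of two blocks. The finest common coarsening of $\Pat$ and $\Rat$ then arises from $\Rat$ by at most $d$ merges. This proves the first inequality.

Suppose $\Pat$ arises from $\Rat$ by $d$ merges, and let $S=\{j\in[m]\colon R_j\in\Pat\}$. Then $m-|S|\leq2d$ and $\Pat\preceq\Iso{S}$. This proves the second.
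\end{IEEEproof}

\begin{definition}\label{def:narrow}
For $\Rat$ with $m=|\Rat|-1\geq1$, let
\[
 t(\Rat)=\lceil2^{-18}I_Am\rceil .
\]
We call $\Rat$ \emph{narrow} if $t(\Rat)\geq2$ and some $G\subseteq[m]$ with $|G|\geq m/2$ satisfies $\kappa_A(R_S)\leq17\,t(\Rat)$ for all $S\subseteq G$. Otherwise $\Rat$ is \emph{wide}.
\end{definition}

Note that
\begin{equation}\label{eq:t}
 t(\Rat)\geq2\quad\Longrightarrow\quad 2^{17}t(\Rat)\leq I_Am\leq\delta m.
\end{equation}
One of the vectors in Theorem~\ref{theo:chain} will serve the wide partitions, and the other the narrow ones.

\subsection{Wide Partitions}

Let $\mathcal{B}$ be the set of $\bv\in\Z^A$ with $b(A)=0$ and $b(C)\leq\kappa_A(C)$ for all $C\subseteq A$. Its members play the role of the supplies and demands of a flow. Define
\[
 \nu_{\Rat}(\bv)=\sum_{j\in[m]}\min\{\delta,|b(R_j)|\}.
\]
The first assertion below is a polymatroid form of Tutte's theorem.

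\begin{lemma}\label{lemma:flow}
For each $\bv\in\mathcal{B}$, there is a valid $\rv$ with $J_{\rv}(\{C,A\setminus C\})\geq|b(C)|$ for all $\emptyset\neq C\subsetneq A$. This vector satisfies $\Sigma_{\rv}(\Rat)\geq\nu_{\Rat}(\bv)/2$ for all $\Rat$.
\end{lemma}
\begin{IEEEproof}
Extend $\bv$ by zeros to $V$. Since $b(X)\leq\kappa(X)$, (F2) gives $\yv\in\Z^V$ with
\[
 b(X)+H(V)-H(V\setminus X)\leq y(X)\leq H(X)
\]
for all $X$. Then $y(V)=H(V)$ and $y(X)-b(X)\leq H(X)$. The vector $\rv=(y_i\colon i\in E)$ is nonnegative and valid. From \eqref{eq:minor}, we get $H_{\rv}(C)\geq y(C)$, $H_{\rv}(A\setminus C)\geq y(A\setminus C)+b(C)$ and $H_{\rv}(A)\leq y(A)$. So $J_{\rv}(\{C,A\setminus C\})\geq b(C)$. Exchanging $C$ and $A\setminus C$ gives the absolute value.

For $S\subseteq[m]$, apply this to the union of the $R_j$, $j\in S$, with $b(R_j)>0$, and to the union of those with $b(R_j)<0$. This gives
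\[
 2J_{\rv}(\Iso{S})\geq\sum_{j\in S}|b(R_j)|\geq\nu_{\Rat}(\bv)-\delta(m-|S|),
\]
which implies the second assertion.
\end{IEEEproof}

The next lemma lets us serve a coarse partition while changing little for the finer ones.

\begin{lemma}\label{lemma:wide}
Let $\Rat$ be wide and $t=t(\Rat)$. For each $\bv\in\mathcal{B}$, there is $\bv'\in\mathcal{B}$ with $\nu_{\Rat}(\bv')\geq t$ and $\|\bv'-\bv\|_1\leq4t$.
\end{lemma}
\begin{IEEEproof}
We may assume $\nu_{\Rat}(\bv)<t$. Call $X\subseteq A$ \emph{tight} for $\bv'\in\mathcal{B}$ if $b'(X)=\kappa_A(X)$. Tight sets are closed under union and intersection. The \emph{exchange} $\bv'+\chi_u-\chi_v$ stays in $\mathcal{B}$ if and only if $v$ lies in the smallest tight set containing $u$.

If $t=1$, then $b(R_1)=0<I_A\leq\kappa_A(R_1)$. So $R_1$ is not tight, and some exchange with $u\in R_1$ and $v\notin R_1$ is possible. It gives the required $\bv'$.

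Let $t\geq2$, and suppose that no $\bv'$ as claimed exists. We show that $\Rat$ is narrow. Let $g(X)=\kappa_A(X)-b(X)$, which is nonnegative and submodular.

Fix $\sigma\subseteq[m]$. Starting from $\bv$, repeatedly make exchanges with $u\in R_\sigma$ and $v\notin R_\sigma$, using each block $R_j$, $j\in\sigma$, at most $\delta$ times. Let $p_j\leq\delta$ count the uses of $R_j$. The current vector $\bv'$ satisfies
\[
 \min\{\delta,|b'(R_j)|\}\geq p_j-\min\{\delta,|b(R_j)|\},\qquad j\in\sigma.
\]
After $2t$ exchanges, $\bv'$ would therefore be as claimed. So the process gets stuck earlier. At that point, take the union $X$ of the smallest tight sets of all users in the blocks with $j\in\sigma$ and $p_j<\delta$. It is tight and lies in $R_\sigma$. Hence $g(X)=b'(X)-b(X)<2t$, and $X$ contains all but fewer than $2t/\delta$ of the blocks indexed by $\sigma$. Therefore
\begin{equation}\label{eq:capped}
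 \min_{X\subseteq R_\sigma}\big\{g(X)+\delta\,|\{j\in\sigma\colon R_j\not\subseteq X\}|\big\}<4t.
\end{equation}

Let $X_\sigma$ be the smallest minimizer in \eqref{eq:capped}. Up to a constant, the objective is $g(X)-\delta|\{j\in[m]\colon R_j\subseteq X\}|$, a submodular function that does not depend on $\sigma$. For $\sigma\subseteq\sigma'$, the set $X_\sigma\cap X_{\sigma'}$ is feasible for $\sigma$ and $X_\sigma\cup X_{\sigma'}$ is feasible for $\sigma'$. Both are thus minimizers, and $X_\sigma\subseteq X_{\sigma'}$.

Let $\rho\subseteq[m]$ be uniform and $\pi_j=\Pr(R_j\not\subseteq X_{\rho\cup\{j\}})$. By \eqref{eq:capped}, $\frac12\sum_j\pi_j<4t/\delta$. Define
\[
 G=\{j\in[m]\colon \pi_j\leq1/4,\ |b(R_j)|<\delta\}.
\]
The first condition excludes at most $32t/\delta$ indices, and the second at most $t/\delta$. By \eqref{eq:t}, $|G|\geq m/2$.

Fix $S\subseteq G$ and let $\psi_v=\Pr(v\in X_{\rho\cup S})$. For $v\in R_S$, monotonicity gives $\psi_v\geq3/4$. For $v\notin R_S$, the inclusion $X_{\rho\cup S}\subseteq R_{\rho\cup S}$ gives $\psi_v\leq1/2$. So $\{v\colon\psi_v>\theta\}=R_S$ for all $\theta\in[1/2,3/4)$. By (F3) and $g\geq0$, we obtain $g(R_S)/4\leq4t$. Hence
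\[
 \kappa_A(R_S)=g(R_S)+b(R_S)\leq16t+\nu_{\Rat}(\bv)\leq17t,
\]
and $\Rat$ is narrow, a contradiction.
\end{IEEEproof}

\subsection{Narrow Partitions}

When all cuts $\kappa_A(R_S)$ are small, different sets $S$ may still place the helpers in unrelated ways. We first show that one placement works for all $S$.

\begin{lemma}[regions]\label{lemma:regions}
Let $G\subseteq[m]$ and suppose $\kappa_A(R_S)\leq\mu_0$ for all $S\subseteq G$. There are disjoint sets $W_j\subseteq V$, $j\in G$, with $W_j\cap A=R_j$ and
\begin{equation}\label{eq:width}
 \kappa(W_S)\leq\mu:=24\mu_0,\qquad\forall S\subseteq G.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\sigma\subseteq G$, let $Y_\sigma$ be the smallest minimizer of $\kappa$ subject to $Y_\sigma\cap A=R_\sigma$. As in the preceding proof, $Y_\sigma$ increases with $\sigma$. For $v\in V$, let $\phi_v(\sigma)$ be $1$ if $v\in Y_\sigma$ and $0$ otherwise. This is a monotone Boolean function.

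Let $\beta_v$ be the probability in (F4) for $\phi_v$. It is the probability that $v\in Y_\rho\triangle Y_{\rho'}\triangle Y_{\rho\triangle\rho'}$. By \eqref{eq:symdiff}, this random set has connectivity at most $3\mu_0$. By (F3), there is $\theta\in(0,1/6)$ such that $U=\{v\colon\beta_v>\theta\}$ has $\kappa(U)\leq18\mu_0$.

For $v\notin U$, (F4) gives $T_v\subseteq G$ whose parity differs from $\phi_v$ on less than $1/6$ of the inputs. The set $T_v$ is unique, because distinct parities differ on half of the inputs. Moreover, $|T_v|\leq1$. Otherwise, take $j\in T_v$. The parity decreases on half of the pairs $(\sigma,\sigma\cup\{j\})$ with $j\notin\sigma$, and a monotone function disagrees with it on at least one member of each such pair. These disagreements make up at least $1/4$ of the inputs.

Put $W_j=\{v\notin U\colon T_v=\{j\}\}$. For $v\in R_j$, $\phi_v$ is exactly the parity of $\{j\}$. For $v\in A\setminus R_G$, it is zero. So $W_j\cap A=R_j$.

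Fix $S\subseteq G$ and let $\psi_v=\Pr(v\in Y_\rho\triangle Y_{\rho\triangle S})$. Both $\rho$ and $\rho\triangle S$ are uniform. Hence $\psi_v>2/3$ for $v\in W_S$, and $\psi_v<1/3$ for $v\notin W_S\cup U$. By \eqref{eq:symdiff} and (F3), some $\theta'\in[1/3,2/3]$ gives a set $X=\{v\colon\psi_v>\theta'\}$ with $\kappa(X)\leq6\mu_0$. Since $W_S=X\setminus U$, \eqref{eq:symdiff} gives $\kappa(W_S)\leq24\mu_0$.
\end{IEEEproof}

Fix such regions. We next show that many of them become nearly independent once some others are given. For disjoint $B,D\subseteq G$, let
\[
 \Gamma(B,D)=\sum_{j\in D}I(W_j;W_{D\setminus\{j\}}|W_B).
\]

\begin{lemma}\label{lemma:gamma}
Place each $j\in G$ independently in $B$, in $D$ or in neither, with probability $1/3$ each. Then $\Ex\,\Gamma(B,D)\leq\mu$.
\end{lemma}
\begin{IEEEproof}
Let $S_p$ contain each index of $G$ independently with probability $p$, and let $h(p)=\Ex H(W_{S_p})$. Then $h'(p)=\sum_j\Ex H(W_j|W_{S_p\setminus\{j\}})$, which is nonincreasing in $p$. Therefore
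\begin{align*}
 \Ex\,\Gamma(B,D)&=\tfrac13h'(\tfrac13)-\tfrac13h'(\tfrac23)\\
 &\leq h(\tfrac13)+h(\tfrac23)-h(1)=\Ex\,I(W_B;W_{G\setminus B}).
\end{align*}
The last term is at most $\mu$ by \eqref{eq:width}.
\end{IEEEproof}

Fix $B,D$ with $\Gamma(B,D)\leq5\mu$. Write $Y=W_B$ and $E_j=W_j\setminus R_j$. For $S\subseteq D$, the chain rule gives $\sum_{j\in S}H(W_j|Y)\leq H(W_S|Y)+5\mu$. With \eqref{eq:width}, this yields
\begin{equation}\label{eq:star}
 H(V\setminus W_S)+\sum_{j\in S}H(W_j|Y)\leq H(V)+6\mu.
\end{equation}
For $j\in D$, define
\[
 \ell_j=\min_{T\subseteq E_j}\{H(R_j\cup T)+H(E_j\setminus T|Y)\}-H(W_j|Y)\geq0.
\]
Let $T_j$ be a minimizer and $P_j=R_j\cup T_j$. Since $Y\subseteq V\setminus W_S$, we have $H(V\setminus P_S)\leq H(V\setminus W_S)+\sum_{j\in S}H(E_j\setminus T_j|Y)$. By \eqref{eq:star}, for all $S\subseteq D$,
\begin{equation}\label{eq:ell}
 \sum_{j\in S}H(P_j)+H(V\setminus P_S)-H(V)\leq\ell(S)+6\mu.
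\end{equation}

The number $\ell_j$ measures how well $R_j$ can be linked to $Y$ inside its own region. The next lemma, proved in Appendix~\ref{app:step}, builds this link one unit at a time without lowering the residual entropy of any subset of $R_j$. For a helper vector $\sv$ that vanishes outside $E_j$ and is free of $Y$, let
\[
 \omega_j(\sv)=H_{\sv}(R_j)+s(E_j)-H(W_j|Y).
\]

\begin{lemma}\label{lemma:step}
If $\omega_j(\sv)<\ell_j$, there is a helper vector $\sv'$ that vanishes outside $E_j$, is free of $Y$, and satisfies $\omega_j(\sv')=\omega_j(\sv)+1$, $s'(E_j)\geq s(E_j)$ and $H_{\sv'}(C)\geq H_{\sv}(C)$ for all $C\subseteq R_j$.
\end{lemma}

\begin{lemma}\label{lemma:modify}
Let $\rv$ be valid, and let $0\leq z_j\leq\ell_j$, $j\in D$, be integers. There is a valid $\rv'$ such that:
\begin{enumerate}[(a)]
\item $J_{\rv'}(\Iso{S})\geq z(S)-8\mu$ for all $S\subseteq D$;
\item $J_{\rv'}(\Pat)\geq J_{\rv}(\Pat)-z(D)-14\mu$ for every $\Pat\in\Pi(A)$ in which each block, with at most one exception, lies inside a block of $\Rat$.
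\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lemma:basic}(d), assume that $\rv$ is complete. We obtain $\rv'$ in five steps.
\begin{enumerate}[1)]
\item Trim the part on $W_D$ to be free of $Y$, with loss at most $\mu$. Let $\sv_j$ be the resulting part on $W_j$, and let $M=\{j\in D\colon\omega_j(\sv_j)<z_j\}$.
\item For $j\in M$, apply Lemma~\ref{lemma:step} repeatedly to replace $\sv_j$ by $\sv'_j$ with $\omega_j(\sv'_j)=z_j$. For $j\in D\setminus M$, let $\sv'_j=\sv_j$.
\item For each $j\in D$, trim $\sv'_j$ to be free of $Y\cup W_{D\setminus\{j\}}$. The total loss is at most $5\mu$. By the chain rule, the part on $W_S$ is now free of $Y\cup W_{D\setminus S}$ for every $S\subseteq D$.
\item Trim the part on $W_M$ to be free of $V\setminus W_M$, with loss at most $\mu$.
\item Trim the part outside $W_D$ to be free of $W_D$, with loss at most $\mu$.
\end{enumerate}
Thus $r'(E)\geq r(E)-8\mu$, and $\rv'\leq\rv$ outside $W_M$. Step~4 and Lemma~\ref{lemma:basic}(a),(b) give
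\begin{equation}\label{eq:mono1}
 H_{\rv'}(C)\geq H_{\rv}(C),\qquad C\subseteq A\setminus R_M.
\end{equation}
In particular, $\rv'$ is valid. For $j\in D$ and $C\subseteq R_j$, apply Lemma~\ref{lemma:basic}(b) first to $W_D$, using step~5, and then to $W_j$, using step~3. This gives
\begin{equation}\label{eq:mono2}
 H_{\rv'}(C)=H_{\rv'|_{W_j}}(C)\geq H_{\sv'_j}(C)\geq H_{\sv_j}(C)\geq H_{\rv}(C).
\end{equation}

To prove (a), let $T$ attain the minimum in \eqref{eq:minor} for $H_{\rv'}(A\setminus R_S)$, and let $X=(A\cup T)\setminus W_S$. By \eqref{eq:width} and $r'(T\cap E_S)\leq H(T\cap E_S)$,
\[
 H_{\rv'}(A\setminus R_S)\geq H(X)-r'(T\setminus E_S)-\mu.
\]
Using the set $T\cup E_S$ in \eqref{eq:minor} gives
\[
 H_{\rv'}(A)\leq H(X)+H(W_S)-r'(T\setminus E_S)-r'(E_S).
\]
By \eqref{eq:width}, $H(W_S)\leq\sum_{j\in S}H(W_j|Y)+\mu$. By steps 3 and 4, $r'(E_S)\geq\sum_{j\in S}s'_j(E_j)-6\mu$. Combining these bounds with \eqref{eq:mono2},
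\[
 J_{\rv'}(\Iso{S})\geq\sum_{j\in S}\omega_j(\sv'_j)-8\mu\geq z(S)-8\mu.
\]

To prove (b), let $j\in M$. Since $\rv'\leq\sv'_j$ on $E_j$,
\[
 H_{\rv'}(R_j)+r'(E_j)\leq H_{\sv'_j}(R_j)+s'_j(E_j)=z_j+H(W_j|Y).
\]
Also, $H_{\rv'}(A\setminus R_M)+r'(E\setminus E_M)\leq H(V\setminus W_M)$. We add these inequalities and use \eqref{eq:star} and the completeness of $\rv$:
\begin{align}
 H_{\rv'}[\Iso{M}]&\leq z(D)+H(V)+6\mu-r'(E)\nonumber\\
 &\leq H_{\rv}(A)+z(D)+14\mu.\label{eq:upper}
\end{align}
For any $C\subseteq A$, submodularity, \eqref{eq:mono1} and \eqref{eq:mono2} give
\begin{align*}
 H_{\rv'}(A)-H_{\rv'}(C)&\leq\sum_{Q\in\Iso{M}}\big(H_{\rv'}(Q)-H_{\rv'}(C\cap Q)\big)\\
 &\leq H_{\rv'}[\Iso{M}]-H_{\rv}(C).
\end{align*}
Apply this and \eqref{eq:upper} to the exceptional block of $\Pat$, or to any block if there is no exception. On all other blocks, $H_{\rv'}\geq H_{\rv}$ by \eqref{eq:mono1} and \eqref{eq:mono2}. This proves (b).
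\end{IEEEproof}

\begin{lemma}\label{lemma:narrow}
Let $\Rat$ be narrow and $t=t(\Rat)$. For each valid $\rv$, there is a valid $\rv'$ with $\Sigma_{\rv'}(\Rat)\geq t$ and
\[
 \Sigma_{\rv'}(\Rat')\geq\Sigma_{\rv}(\Rat')-9000\,t,\qquad\forall\,\Rat'\preceq\Rat.
\]
\end{lemma}
\begin{IEEEproof}
Take $G$ from Definition~\ref{def:narrow}, and regions with $\mu=24\cdot17t=408t$. In Lemma~\ref{lemma:gamma}, $\Ex|D|=|G|/3$ and $|D|\leq|G|$, so $|D|\geq|G|/6$ with probability at least $1/5$. Hence some outcome has $|D|\geq m/12$ and $\Gamma(B,D)\leq5\mu$.

For nonempty $S\subseteq D$, the sets $P_j$, $j\in S$, and $V\setminus P_S\supseteq R_0$ form a partition allowed in \eqref{eq:IA}. So \eqref{eq:ell} gives $\ell(S)\geq I_A|S|-6\mu$. Taking $S=\{j\in D\colon\ell_j<\delta\}$, and using $\delta\geq I_A$ and \eqref{eq:t},
\[
 \sum_{j\in D}\min\{\delta,\ell_j\}\geq\frac{I_Am}{12}-6\mu\geq t+8\mu.
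\]
Choose integers $0\leq z_j\leq\min\{\delta,\ell_j\}$ with $z(D)=t+8\mu$, and apply Lemma~\ref{lemma:modify}. For every $S\subseteq[m]$, part (a) gives
\[
 J_{\rv'}(\Iso{S})\geq z(S\cap D)-8\mu\geq t-\delta(m-|S|).
\]
Part (b) applies to every partition $\Rat'\langle S\rangle$ with $\Rat'\preceq\Rat$, and $z(D)+14\mu=t+22\mu\leq9000t$.
\end{IEEEproof}

\subsection{Linking Along a Chain}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:chain}]
The claim is trivial for $\{A\}$, so remove it from the chain. Let $\Rat^1$ be the coarsest member. Given $\Rat^i$ with $t_i=t(\Rat^i)$, let $\Rat^{i+1}$ be the coarsest member with $t(\Rat^{i+1})\geq2^{15}t_i$, if there is one. Then
\[
 \sum_{i'<i}t_{i'}\leq\frac{t_i}{2^{15}-1}.
\]
Each member $\Rat$ of the chain refines some $\Rat^i$ with $t(\Rat)<2^{15}t_i$.

Start from $\bv=\mathbf{0}$, and apply Lemma~\ref{lemma:wide} to the wide $\Rat^i$ from the finest to the coarsest. Each $\nu_{\Rat^i}$ is $1$-Lipschitz in the $\ell_1$ norm. So the final vector has $\nu_{\Rat^i}(\bv)\geq t_i-4\sum_{i'<i}t_{i'}\geq t_i/2$ for every wide $\Rat^i$. Lemma~\ref{lemma:flow} gives one valid $\rv$ with $\Sigma_{\rv}(\Rat^i)\geq t_i/4$ for all of them.

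Likewise, start from the zero helper vector, and apply Lemma~\ref{lemma:narrow} to the narrow $\Rat^i$ from the finest to the coarsest. The final vector $\rv'$ has $\Sigma_{\rv'}(\Rat^i)\geq t_i-9000\sum_{i'<i}t_{i'}\geq t_i/2$ for every narrow $\Rat^i$.

By Lemma~\ref{lemma:measure}, each member $\Rat$ of the chain has
\[
 \max\{\Lambda_{\rv}(\Rat),\Lambda_{\rv'}(\Rat)\}\geq2^{-17}t(\Rat)\geq2^{-35}I_A(|\Rat|-1),
\]
as required.
\end{IEEEproof}

\section{Parametric Scheme}\label{sec:scheme}

Algorithm~\ref{algo:main} selects one helper vector for each observation. Since the observations are independent, their minors add up to a polymatroid $F$ on $A$. The PSP of $F$ shows where correlation is still missing at each threshold $\lambda$. It is a chain, so Theorem~\ref{theo:chain} addresses all thresholds together. The exponential weighting of the thresholds follows the usual method for fractional packing \cite{PST1995}.

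\begin{algorithm}[t]
\small
\caption{Selection of helper rates by the PSP}\label{algo:main}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$H$, $A$ and $n$}
\Output{complete valid helper vectors $\rv^1,\dotsc,\rv^n$}
$F:=0$\;
\For{$i=1$ \KwTo $n$}{
 Obtain the PSP $\{\Qat_\lambda\colon\lambda\geq0\}$ of $F$\;
 Apply Theorem~\ref{theo:chain} to it. Of the two vectors, let $\rv^i$ be one that maximizes $\int_0^\infty e^{-\lambda/(2\delta)}\Lambda_{\rv^i}(\Qat_\lambda)\,d\lambda$\;
 Make $\rv^i$ complete by Lemma~\ref{lemma:basic}(d)\;
 $F:=F+H_{\rv^i}$\;
}
\Return $\rv^1,\dotsc,\rv^n$\;
\end{algorithm}

\begin{lemma}\label{lemma:progress}
Let $F$ be a polymatroid on $A$ with PSP $\{\Qat_\lambda\}$, and let $\rv$ be valid. For all $\lambda\geq0$,
\[
 \Delta_{F+H_{\rv}}(\lambda+2\delta)\leq\Delta_F(\lambda+2\delta)-\Lambda_{\rv}(\Qat_\lambda).
\]
\end{lemma}
\begin{IEEEproof}
Fix $\Pat\in\Pi(A)$. In the multiset of blocks of $\Pat$ and $\Qat_\lambda$, repeatedly replace two intersecting, non-nested sets by their union and intersection. The sum of squared sizes increases, so this ends in a laminar family covering each user twice. One copy of each maximal member forms a partition $\Pat''$ that coarsens both $\Pat$ and $\Qat_\lambda$. The remaining members form a partition $\Pat'$.

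The number of sets is unchanged, so
\[
 d:=|\Qat_\lambda|-|\Pat''|=|\Pat'|-|\Pat|.
\]
By submodularity and the optimality of $\Qat_\lambda$ in \eqref{eq:def},
\[
 J_F(\Pat)\geq J_F(\Pat')+J_F(\Pat'')-J_F(\Qat_\lambda)\geq J_F(\Pat')-\lambda d.
\]
Also, $J_{\rv}(\Pat)\geq J_{\rv}(\Pat'')\geq\Lambda_{\rv}(\Qat_\lambda)-2\delta d$. Hence
\begin{multline*}
 (\lambda+2\delta)(|\Pat|-1)-J_F(\Pat)-J_{\rv}(\Pat)\\
 \leq(\lambda+2\delta)(|\Pat'|-1)-J_F(\Pat')-\Lambda_{\rv}(\Qat_\lambda).
\end{multline*}
Maximizing over $\Pat$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}]
Define
\begin{align*}
 \Psi(F)&=\int_0^\infty e^{-\lambda/(2\delta)}\Delta_F(\lambda)\,d\lambda\\
 &=2\delta\int_0^\infty e^{-\lambda/(2\delta)}(|\Qat_\lambda|-1)\,d\lambda,
\end{align*}
where the second form follows by integration by parts. Then $\Psi(0)=4\delta^2(k-1)$. Since $|\Qat_\lambda|\geq2$ for $\lambda>I(F)$, we also have $\Psi(F)\geq4\delta^2e^{-I(F)/(2\delta)}$.

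By Theorem~\ref{theo:chain}, the vector chosen in iteration $i$ satisfies
\[
 \int_0^\infty e^{-\lambda/(2\delta)}\Lambda_{\rv^i}(\Qat_\lambda)\,d\lambda\geq2^{-36}I_A\frac{\Psi(F)}{2\delta}.
\]
Adding a minor never increases the deficiency. So Lemma~\ref{lemma:progress} gives
\[
 \Psi(F+H_{\rv^i})\leq\Big(1-\frac{2^{-36}I_A}{2e\delta}\Big)\Psi(F).
\]
For the final $F=\sum_iH_{\rv^i}$, taking logarithms and using $e<4$ yields
\[
 I(F)\geq2^{-38}nI_A-2\delta\ln(k-1)\geq L.
\]
Take $\yv$ from \eqref{eq:SW}. Helper $v$ will send $r^i_v$ linear combinations of its $i$th observation, for each $i$. Active user $a$ will send $y_a$ combinations of all its observations. By completeness, the number of symbols is
\[
 \sum_ir^i(E)+F(A)-L=nH(V)-L.
\]

It remains to choose the coefficients. Fix $a\in A$. Apply (F5) with $U_0$ the space of linear forms known to $a$, one subspace for each active user, and one for each pair of a helper and an observation. In the minimum, we may assume that the chosen set $C$ of active users contains $a$. The largest dimension available to $a$ is therefore
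\begin{align*}
 &\min_{a\in C\subseteq A}\Big\{\sum_i\big(H_{\rv^i}(C)+r^i(E)\big)+y(A\setminus C)\Big\}\\
 &\qquad\geq F(A)+\sum_ir^i(E)=nH(V).
\end{align*}
So some determinant of order $nH(V)$, whose nonvanishing lets $a$ decode, is a nonzero polynomial in the coding coefficients. Each coefficient occurs in only one transmitted vector, so this polynomial has degree at most one in each variable.

As in algebraic network coding \cite{KM2003}, multiply these polynomials over $a\in A$. The product is nonzero and has degree at most $k<q$ in each variable. It is thus nonzero at some point over $\F_q$, and these coefficients give omniscience to every active user.
\end{IEEEproof}

\section{Related Problems}\label{sec:related}

\subsection{Linking Many Sets in a Matroid}

For $\Rat=\{R_0,\dotsc,R_m\}\in\Pi(A)$, let $\Theta(\Rat)$ be the minimum of $H[\Pat]-H(V)$ over the partitions $\Pat=\{P_0,\dotsc,P_m\}$ of $V$ with $P_j\cap A=R_j$. This is a submodular multiway partition problem \cite{CE2011,EVW2013}.

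When $H$ is a matroid rank function, a valid $\rv$ is the incidence vector of an independent set $X\subseteq E$. The function $H_{\rv}$ is then the rank function after contracting $X$ and deleting $E\setminus X$. Tutte's theorem states that $\max_{\rv}J_{\rv}(\Rat)=\Theta(\Rat)$ for $m=1$. The following extension does not need the assumption $I_A>0$.

\begin{theorem}\label{theo:tutte}
For every integer polymatroid $H$ on $V$ and every $\Rat\in\Pi(A)$,
\[
 \frac{\Theta(\Rat)}{1011}\leq\max_{\rv\text{ valid}}J_{\rv}(\Rat)\leq\Theta(\Rat).
\]
\end{theorem}
\begin{IEEEproof}
For the upper bound, take $\rv$ complete and add the inequalities $H_{\rv}(R_j)\leq H(P_j)-r(P_j\cap E)$.

For the lower bound, let $J^*$ be the maximum and $\mu_0=\max_{S\subseteq[m]}\kappa_A(R_S)$. For a maximizing $S$, the greedy algorithm gives $\bv\in\mathcal{B}$ with $b(R_S)=\mu_0$. So $J^*\geq\mu_0$ by Lemma~\ref{lemma:flow}.

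Apply Lemma~\ref{lemma:regions} with $G=[m]$. By Lemma~\ref{lemma:gamma}, $[m]$ can be split into $D_1,D_2,D_3$ with $\sum_i\Gamma(D_{i+1},D_i)\leq3\mu$, where indices are taken modulo $3$. For $j\in D_i$, define $\ell_j$ and $P_j$ using $(B,D)=(D_{i+1},D_i)$. Submodularity gives
\[
 H(V\setminus P_{[m]})\leq\sum_{i=1}^3H(V\setminus P_{D_i})-2H(V).
\]
Adding \eqref{eq:ell} for the three classes then gives $\Theta(\Rat)\leq\ell([m])+18\mu$. So some class has $\ell(D_i)\geq\Theta(\Rat)/3-6\mu$. Lemma~\ref{lemma:modify}(a) with $z_j=\ell_j$ shows that
\[
 J^*\geq\Theta(\Rat)/3-14\mu\geq\Theta(\Rat)/3-336J^*,
\]
which is the lower bound.
\end{IEEEproof}

\subsection{The Loss due to Memoryless Helpers}

Some constant loss is unavoidable in Theorems~\ref{theo:main} and~\ref{theo:tutte}. This can be seen from a version of the six-user source in \cite{Chan2008}.

\begin{example}
Three helpers observe independent uniform symbols $\mathsf{W}_a,\mathsf{W}_b,\mathsf{W}_c$, one each. The three active users observe $\mathsf{W}_a-\mathsf{W}_b$, $\mathsf{W}_b-\mathsf{W}_c$ and $\mathsf{W}_c-\mathsf{W}_a$. Let $\Rat$ be the partition of $A$ into singletons.

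A direct check gives $\Theta(\Rat)=2$. In one observation, each helper either discloses its symbol or stays silent. We have $J_{\rv}(\Rat)=1$ if at most two symbols are disclosed, and $J_{\rv}(\Rat)=0$ otherwise. So the factor in Theorem~\ref{theo:tutte} cannot exceed $1/2$.

It also follows that $I(F)\leq n/2$ for any sum $F$ of $n$ minors. Hence $n$-schemes with memoryless helpers have key rate at most $1/2$. In contrast, rate $1/4$ for each active user and $1/2$ for each helper satisfies the Slepian--Wolf constraints of \cite{CN2004}. This gives $\SC(A)\geq3-9/4=3/4$.
\end{example}

\section{Conclusion}

For finite linear sources, we showed that a constant fraction of the secret capacity is attained at a block length bounded independently of the number of helpers and of the source dimension. Over a field with more than $k$ elements, the helpers can be memoryless, and the block length is within a factor $O(\log k)$ of the shortest one that permits a key symbol.

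We have not decided whether the factor $\log k$ is necessary. In particular, we do not know whether one observation always gives a key of length $\lfloor c\,\SC(A)\rfloor$, for an absolute $c>0$, over a large field. It is also open to determine the best constants, and whether the factor in Theorem~\ref{theo:tutte} can be raised to $1/2$.

\appendices

\section{Proof of Lemma~\ref{lemma:basic}}\label{app:basic}

(a) Minimizing over $S$ in \eqref{eq:minor} preserves integrality, monotonicity and submodularity in $C$. Validity gives $H_{\rv}(\emptyset)=0$. The comparison is immediate from \eqref{eq:minor}.

(b) For $S\subseteq E$ and $C\subseteq A\cap Y$,
\[
 H(C\cup S)\geq H(C\cup(S\cap Y))+H(S\setminus Y|Y),
\]
and the last term is at least $r(S\setminus Y)$. So $H_{\rv}(C)\geq H_{\rv|_Y}(C)$. The reverse inequality follows from (a).

(c) Apply (F1) on $X\cap E$ to $H(\cdot|Y\cup Y')$ and $r(\cdot)$. For $S\subseteq X\cap E$,
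\[
 H(S|Y\cup Y')\geq H(S|Y)-I(X;Y'|Y)\geq r(S)-I(X;Y'|Y).
\]
So the minimum in (F1) is at least $r(E)-I(X;Y'|Y)$.

(d) Let $T$ be the largest minimizer in \eqref{eq:minor} for $C=A$. If $T=E$, then $\rv$ is complete. Otherwise, take $v\in E\setminus T$. If $S$ is a minimizer for some $C\subseteq A$, submodularity shows that $S\cup T$ is a minimizer for $A$, so $v\notin S$. By integrality, increasing $r_v$ by one leaves every $H_{\rv}(C)$ unchanged, including $H_{\rv}(\emptyset)$. We repeat this step. The process ends because a valid vector has $r(E)\leq H(E)$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lemma:step}}\label{app:step}

Write $R=R_j$ and $U=E_j$. Let $T$ be the smallest minimizer of $H(R\cup X)-s(X)$ over $X\subseteq U$. The minimum value is $H_{\sv}(R)$.

For a helper vector $\zv\leq\sv|_T$, call $\sv'=\zv+\yv$ an \emph{extension} of $\zv$ if the helper vector $\yv$ vanishes outside $U\setminus T$, $\yv$ is free of $R\cup T$, and $\sv'$ is free of $Y$. By Lemma~\ref{lemma:basic}(a),(b), every extension satisfies
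\begin{equation}\label{eq:ext}
 H_{\sv'}(C)=H_{\zv}(C)\geq H_{\sv}(C),\qquad C\subseteq R.
\end{equation}
The two freeness conditions bound $y(X)$, for $X\subseteq U\setminus T$, by the polymatroids
\[
 H(X|R\cup T)\quad\text{and}\quad\min_{T'\subseteq T}\{H(X\cup T'|Y)-z(T')\}.
\]
By (F1), the largest total $s'(U)$ of an extension is $\min_{X\subseteq U}p_{\zv}(X)$, where
\[
 p_{\zv}(X)=z(X\cap T)+H(X\setminus T|R\cup T)+H(U\setminus X|Y).
\]
This function is submodular. Let $p=p_{\sv|_T}$. Since $T$ is a minimizer, $\sv$ is itself an extension of $\sv|_T$, and so $\min p\geq s(U)$. For $X\supseteq T$, the hypothesis $\omega_j(\sv)<\ell_j$ gives
\begin{equation}\label{eq:strict}
 p(X)=H(R\cup X)+H(U\setminus X|Y)-H_{\sv}(R)>s(U).
\end{equation}

Suppose $\min p>s(U)$. Take an extension $\sv'$ of $\sv|_T$ with $s'(U)=s(U)+1$, lowering entries outside $T$ if necessary. By \eqref{eq:ext}, $H_{\sv'}(R)=H_{\sv|_T}(R)=H_{\sv}(R)$. So $\sv'$ is as required.

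Suppose $\min p=s(U)$. By \eqref{eq:strict}, the largest minimizer of $p$ misses some $v\in T$, and hence every minimizer does. Since $T$ is the smallest minimizer of its own problem and $H$ is nondecreasing, $s_v\geq1$. Let $\zv=\sv|_T-\chi_v$. By integrality, $\min p_{\zv}=s(U)$, so $\zv$ has an extension $\sv'$ with $s'(U)=s(U)$. The quantity $H(R\cup X)-z(X)$ equals $H_{\sv}(R)+1$ at $X=T$, and is at least this large for $X\subsetneq T$. By \eqref{eq:ext}, $H_{\sv'}(R)=H_{\sv}(R)+1$, and $\sv'$ is again as required. \hfill\IEEEQED

\end{document}
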